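# Key Capacity for Sums of Independent Finite-Valued Sources and the Range of the Gaussian Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the Gaussian formulas for secret key agreement with limited one-way communication extend to sources that are Gaussian only in the central limit. The two terminals and the eavesdropper observe sums of $L$ i.i.d. finite-valued lattice vectors. We assume that the sender's summand has no common part with that of either other party; degradedness is not required. We show that the key-communication function converges uniformly to the Gaussian one, whereas the secret key per bit of communication converges to a single-letter ratio of Cramér rate functions. We also find the limiting key per bit at communication rate $e^{-aL}$ for every $a$. The Gaussian value is correct at all subexponentially small rates, and it is the limiting key per bit for symmetric Bernoulli summands, as Liu, Cuff and Verdú expected. In general it is only a lower bound, and the gap can be arbitrarily large even when any prescribed number of moments of the summands are Gaussian.

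## I. Introduction

Two terminals holding correlated observations can turn them into a secret key with a single public message. Csiszár and Narayan [2] expressed the largest key rate $R(r)$ at communication rate $r$ as an optimization over two auxiliary random variables. For Gaussian vectors, Watanabe and Oohama [3] reduced it to one Gaussian auxiliary. Liu, Cuff and Verdú [1] then obtained explicit solutions, including one for the secret key per bit of communication,
$$\eta_Z(X;Y):=\sup_{r>0}\frac{R(r)}r .$$
For scalar Gaussian sources it equals $\beta^+$, where
$$\beta:=\frac{\rho_{XY}^2-\rho_{XZ}^2}{1-\rho_{XY}^2}.\tag{1}$$

Gaussian models are usually justified by regarding each observation as a sum of many independent contributions. This viewpoint appears in [1, Appendix D]. There the Gaussian source is approached by sums $(\bar X_L,\bar Y_L,\bar Z_L)$ of $L$ symmetric Bernoulli triples, in the manner of Gross [4]. The authors expect, without proof, that $\eta_{\bar Z_L}(\bar X_L;\bar Y_L)$ tends to the Gaussian value. Convergence in distribution does not settle this, because $\eta_Z$ is a ratio of vanishing quantities and events of any probability can affect it.

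In this paper we compute the limit for all finite-valued summands with indecomposable $P_{XY}$ and $P_{XZ}$:
$$\lim_{L\to\infty}\eta_{\bar Z_L}(\bar X_L;\bar Y_L)=\sup_{m\ne\mathbb EX}\frac{[J_Y(m)-J_Z(m)]^+}{J_X(m)-J_Y(m)}.\tag{2}$$
Here $J_X(m)$ is the large deviation exponent of the event that the sender's average equals $m$. The numbers $J_Y(m)$ and $J_Z(m)$ are the exponents of the averages that the other two parties then typically see. Letting $m\to\mathbb EX$ recovers the Gaussian formula of [1]. Restricting the supremum to $J_X(m)\le a$ gives the key per bit at communication rate $e^{-aL}$.

Without an eavesdropper, $\eta_Z/(1+\eta_Z)$ is the strong data processing constant $s^*(X;Y)$ of Ahlswede and Gács [5]. This constant can exceed the squared maximal correlation [5], [6], so some departure from the Gaussian value is plausible. The closest exact result on sums that we know is due to Kamath and Nair [8]. They computed $s^*$ between two partial sums of one i.i.d. sequence, following the maximal correlation identity of Dembo, Kagan and Shepp [7]. In that setting the answer does not depend on the summand law. To our knowledge, (2) is new even without an eavesdropper. A related phenomenon occurs in central limit theorems for Rényi divergence, where convergence depends on the entire Laplace transform [9].

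Achievability in (2) uses a rarely active auxiliary variable, a device familiar from [1], [6], [10]. The main work is the converse. It must cover both auxiliaries, with errors that are small relative to an arbitrarily small communication rate. We split the output relative entropy into a Gaussian part and an explicit sum over large deviations, with an error that is a vanishing fraction of the input relative entropy.

*Organization.* Section II sets up the model and Section III states the results. Section IV develops the decomposition of relative entropy. Sections V and VI apply it to fixed and to vanishing communication rates. Section VII discusses the assumptions.

## II. Preliminaries

Logarithms are natural, $t^+:=\max\{t,0\}$, and $\log^+t:=(\log t)^+$.

### A. Key Generation with One-Way Communication

Terminal A, terminal B and an eavesdropper observe $n$ i.i.d. copies of $X$, $Y$ and $Z$, respectively. Terminal A produces a key $K\in\mathcal K$ and a public message $M$ of rate at most $r$. As $n\to\infty$, B must recover $K$ with vanishing error probability, and $\log|\mathcal K|-H(K|M,Z^n)$ must vanish. The supremum $R(r)$ of achievable key rates is concave and nondecreasing, so $\eta_Z(X;Y)=\lim_{r\downarrow0}R(r)/r$.

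For $W=(U,V)$ with $W-X-(Y,Z)$, put
$$\mathsf k(W):=I(V;Y|U)-I(V;Z|U),\qquad \mathsf r(W):=I(W;X)-I(W;Y).$$

**Fact 1** ([2], [3]). For finite alphabets and for jointly Gaussian vectors,
$$R(r)=\sup\{\mathsf k(W):\mathsf r(W)\le r\}.$$
In the first case $W$ may be taken finite-valued. In the second, $U$ may be taken constant and $V$ a linear function of $X$ plus independent standard Gaussian noise.

**Fact 2** ([1, Theorem 5]). For jointly Gaussian vectors let
$$\mathbf G:=\Sigma_X^{-1/2}\Sigma_{XY}\Sigma_Y^{-1}\Sigma_{YX}\Sigma_X^{-1/2},$$
and define $\mathbf H$ likewise with $Z$ in place of $Y$. If $\mathbf G\prec\mathbf I$, the key per bit is
$$\eta_{\mathsf G}:=\lambda_{\max}^+\big((\mathbf G-\mathbf H)(\mathbf I-\mathbf G)^{-1}\big).\tag{3}$$

### B. Key Generation from Sums

From now on $(X,Y,Z)$ takes finitely many values and $X$ is not constant. We make two standing assumptions.

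**(A1)** $X$ takes values in $\mathbb Z^{d_X}$, and the differences of its values generate $\mathbb Z^{d_X}$. The same holds for $Y$ and $Z$, in dimensions $d_Y$ and $d_Z$.

**(A2)** $P_{XY}$ and $P_{XZ}$ are *indecomposable*: the bipartite graphs of their supports are connected.

The case without an eavesdropper is $d_Z=0$. Assumption (A1) is a choice of coordinates. The differences of finitely many real vectors generate a free abelian group, and passing to a basis of it does not change the information in a sum.

Let $(\bar X_L,\bar Y_L,\bar Z_L)$ be the sum of $L$ independent copies of $(X,Y,Z)$; we usually omit the subscript. Write $R_L(r)$ and $\eta_L$ for the key-communication function and the key per bit of the memoryless source with this per-symbol law. Thus the blocklength $n$ tends to infinity before $L$ does.

By (A2), the differences of the values of $(X,Y)$ generate every $(x-x',0)$ and every $(0,y-y')$. Hence they generate $\mathbb Z^{d_X+d_Y}$, and in particular $\mathbf G\prec\mathbf I$. The same applies to $(X,Z)$. Let $R_{\mathsf G}$ be the key-communication function of a Gaussian source with the covariance of $(X,Y,Z)$. It is bounded, vanishes at zero, and is $\eta_{\mathsf G}$-Lipschitz.

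**Fact 3** ([5]). For a finite indecomposable $P_{XY}$ there are $s<1$ and $1<p<2$ such that, for all $L$, all $Q_{X^L}\to P_{Y^L|X^L}\to Q_{Y^L}$ and all $f$,
$$D(Q_{Y^L}\|P_{Y^L})\le sD(Q_{X^L}\|P_{X^L}),\qquad \big\|\mathbb E[f(X^L)|Y^L]\big\|_2\le\|f(X^L)\|_p .$$

Both inequalities pass to $(\bar X,\bar Y)$ by data processing. We fix $s$ and $p$ that work for both $Y$ and $Z$.

**Fact 4** (Local limit theorem [11]). Let $\xi$ take finitely many values in $\mathbb Z^d$, with differences generating $\mathbb Z^d$, and let $\bar\xi$ be a sum of $L$ independent copies. Let $\varphi_L$ be the Gaussian density with the mean and covariance of $\bar\xi$. For each fixed $C$,
$$\mathbb P[\bar\xi=v]=(1+O(L^{-1/3}))\,\varphi_L(v)$$
uniformly over $v\in\mathbb Z^d$ with $|v-L\mathbb E\xi|\le C\sqrt L\log^2L$.

## III. Main Results

### A. The Key-Communication Function

In absolute terms, the Gaussian approximation is accurate at all rates.

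**Theorem 1.** *Under (A1) and (A2),*
$$\lim_{L\to\infty}\ \sup_{r\ge0}|R_L(r)-R_{\mathsf G}(r)|=0 .$$

The proof is in Section V.

### B. Secret Key per Bit of Communication

The Cramér rate function of $Y$ is
$$\Lambda_Y^*(y):=\min\{D(Q\|P_Y):\mathbb E_QY=y\},$$
and similarly for $X$ and $Z$. For $m$ in the convex hull of the values of $X$, let $Q_m$ be the unique minimizer defining $\Lambda_X^*(m)$. In the interior of the hull it is an exponential tilt of $P_X$. With $\mathbb E_m$ denoting expectation under $Q_mP_{YZ|X}$, set
$$J_X(m):=\Lambda_X^*(m),\quad J_Y(m):=\Lambda_Y^*(\mathbb E_mY),\quad J_Z(m):=\Lambda_Z^*(\mathbb E_mZ).$$
Fact 3 gives
$$\max\{J_Y,J_Z\}\le sJ_X.\tag{4}$$
Define $\gamma(0):=\eta_{\mathsf G}$ and, for $0<a\le\infty$,
$$\gamma(a):=\sup_{0<J_X(m)\le a}F(m),\qquad F:=\frac{(J_Y-J_Z)^+}{J_X-J_Y}.\tag{5}$$

**Lemma 1.** *The functions $J_X,J_Y,J_Z$ are continuous. The function $\gamma$ is bounded, nondecreasing and continuous on $[0,\infty]$.*

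*Proof.* See Appendix A. ∎

**Theorem 2.** *Assume (A1) and (A2). If $r_L\to0$ and $\frac1L\log\frac1{r_L}\to a\in[0,\infty]$, then*
$$\lim_{L\to\infty}\frac{R_L(r_L)}{r_L}=\gamma(a).\tag{6}$$
*Moreover, $\lim_{L\to\infty}\eta_L=\gamma(\infty)$.*

The proof is in Section VI. In particular, $\eta_L$ tends to the Gaussian value (3) if and only if
$$(1+\eta_{\mathsf G})J_Y(m)\le\eta_{\mathsf G}J_X(m)+J_Z(m)\quad\text{for all }m.$$

*Remark 1.* When $\eta_{\mathsf G}>0$, the two theorems determine the whole curve up to a relative error that vanishes uniformly in $r>0$:
$$R_L(r)=(1+o(1))\,R_{\mathsf G}(r)\,\frac{\gamma\big(\frac1L\log^+\frac1r\big)}{\gamma(0)} .$$
To see this, pass to subsequences along which $r_L$ and $\frac1L\log^+\frac1{r_L}$ converge in $[0,\infty]$.

*Remark 2.* For constant $Z$, Theorem 2 gives
$$\lim_{L\to\infty}s^*(\bar X_L;\bar Y_L)=\sup_{m\neq\mathbb EX}\frac{J_Y(m)}{J_X(m)} .$$

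Histograms are a special case of sums, obtained by labelling the letters $0,\mathbf e_1,\mathbf e_2,\dots$.

**Corollary 1.** *Let $P_{XYZ}$ be a finite source satisfying (A2), and let each party observe the histogram of its $L$ letters. Then*
$$\lim_{L\to\infty}\frac{\eta_L}{1+\eta_L}=\sup_{Q_X\ne P_X}\frac{[D(Q_Y\|P_Y)-D(Q_Z\|P_Z)]^+}{D(Q_X\|P_X)-D(Q_Z\|P_Z)},\tag{7}$$
*where $Q_{XYZ}=Q_XP_{YZ|X}$.*

The right side of (7) is the expression obtained in [1, Theorem 4] for *degraded* sources. For histograms it holds in the limit without degradedness.

### C. Sources for Which the Gaussian Formula Fails

For scalar summands, standardize $X,Y,Z$ to mean zero and unit variance, which does not affect $\gamma$. For $S\in\{X,Y,Z\}$ put
$$c_S:=\rho_{XS}\,\mathbb E[X^2S]-\tfrac13\rho_{XS}^3\,\mathbb E[S^3],\qquad \Delta:=(1+\beta)c_Y-c_Z-\beta c_X .$$
For constant $Z$, take $\rho_{XZ}=c_Z=0$.

**Theorem 3.**

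1. *For scalar summands satisfying (A1), (A2) and $\beta\ge0$,*
$$\gamma(a)=\beta+\frac{|\Delta|}{1-\rho_{XY}^2}\sqrt{2a}+O(a),\qquad a\downarrow0 .$$
*If $\Delta\ne0$, the limit (6) therefore exceeds the Gaussian value for every $a>0$.*

2. *Fix $\rho_{XY},\rho_{XZ}\in(-1,1)$, an integer $k\ge2$ and $T>0$. There is an integer-valued source satisfying (A1) and (A2) with $\lim_L\eta_L>T$, whose joint moments up to order $k$ equal those of a Gaussian triple with these correlations.*

*Proof.* 1) Let $Q_m\propto e^{\theta x}P_X$. Then
$$\mathbb E_mS=\rho_{XS}\theta+\tfrac12\mathbb E[X^2S]\theta^2+O(\theta^3),\qquad \Lambda_S^*(t)=\tfrac12t^2-\tfrac16\mathbb E[S^3]t^3+O(t^4).$$
Hence $2J_S=\rho_{XS}^2\theta^2+c_S\theta^3+O(\theta^4)$, and
$$F=\Big(\beta+\frac{\Delta\theta}{1-\rho_{XY}^2}+O(\theta^2)\Big)^+ .$$
The constraint $J_X\le a$ is an interval of $\theta$ with endpoints $\pm\sqrt{2a}+O(a)$.

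2) Take a centered nonsingular Gaussian triple with the given correlations. Let $\mathbf m(v)$ list the monomials of degrees $1,\dots,k$ in $v\in\mathbb R^3$. The Gaussian mean of $\mathbf m$ is interior to the convex hull of $\mathbf m(\mathbb Q^3)$. Otherwise a separating hyperplane would give a nonzero nonnegative polynomial with Gaussian mean zero. The mean is therefore interior to the hull of finitely many of these points. After clearing denominators, the moment vector of a rescaled Gaussian triple is interior to the hull of $\mathbf m(\{-b,\dots,b\}^3)$ for some integer $b$.

Place mass $\epsilon$ at each of $(b+1,b+1,0)$ and $(0,b+1,0)$. For small $\epsilon$, the remaining mass can be spread with strictly positive weights over $\{-b,\dots,b\}^3$ so that all these moments match. Assumptions (A1) and (A2) hold. At $m=b+1$,
$$J_X=\log\frac1\epsilon,\qquad J_Y=\log\frac1{2\epsilon},\qquad J_Z=0 .$$
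Thus $\gamma(\infty)\ge\log_2\frac1{2\epsilon}$, and Theorem 2 applies. ∎

Part 2 includes the case $|\rho_{XY}|\le|\rho_{XZ}|$, in which the Gaussian source yields no key at any one-way rate.

**Example 1** (Symmetric Bernoulli Source). Let $X,Y,Z$ be equiprobable signs with $|\rho_{XY}|,|\rho_{XZ}|<1$. Then
$$J_S(m)=\sum_{j\ge1}\frac{(\rho_{XS}\,m)^{2j}}{2j(2j-1)} .$$
Convexity of $t\mapsto t^j$ gives $\rho_{XY}^{2j}-\rho_{XZ}^{2j}\le\beta^+(1-\rho_{XY}^{2j})$. So $\gamma\equiv\beta^+$, which proves the limit expected in [1, Appendix D].

**Example 2** (Biased Bernoulli Source). Let $X,Y,Z$ be Bernoulli with a common bias, and let $0\le\rho_{XZ}<\rho_{XY}<1$. If $\kappa$ is their skewness, then $c_S=\kappa(\rho_{XS}^2-\rho_{XS}^3/3)$ and
$$\Delta=\tfrac\kappa3\big[\beta+\rho_{XZ}^3-(1+\beta)\rho_{XY}^3\big].$$
The bracket is positive, because $(1+\beta)\rho_{XY}^2=\beta+\rho_{XZ}^2$ and $t^{3/2}$ is strictly convex. Hence $\lim_L\eta_L>\beta$ for every bias other than $1/2$.

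**Example 3** (Loss of the Second Auxiliary). Let $X$ be an equiprobable sign, and let $Z$ be an equiprobable sign with correlation $\rho\in(0,1)$ to $X$. Let $Y$ equal $X$ with probability $\rho^2/2$ and be erased otherwise.

If $Q_X$ has mean $m$, then $D(Q_Y\|P_Y)\le\rho^2m^2/2\le D(Q_Z\|P_Z)$. So the limit (7) is zero.

Nevertheless $\eta_Z(X;Y)>0$. Choose a binary $U$ with $\mathbb P[X=1|U=1]=t$. Let $V=X$ when $U=1$, and let $V$ be constant otherwise. Given $U=1$, terminal B obtains information of order $t\log\frac1t$, while the eavesdropper obtains $O(t)$.

## IV. Decomposition of the Output Relative Entropy

Everything stated for $Y$ in this section also holds for $Z$. Asymptotic notation refers to $L\to\infty$ and is uniform over all points, distributions and auxiliary variables. Let $N=L^{O(1)}$ bound the number of joint types, and hence the number of values of each sum.

Write $P$ for the law of $\bar X$. For $x$ in its support, put
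$$\ell_S(x):=LJ_S(x/L),\qquad S\in\{X,Y,Z\}.$$
These are all $O(L)$. Divide the support into a *bulk* and a *tail*:
$$\mathcal B:=\{x:\ell_X(x)<\log^2L\},\qquad \mathcal T:=\{x:\ell_X(x)\ge\log^2L\}.$$

Let $\phi(u):=(1+u)\log(1+u)-u$ for $u\ge-1$, and let $Af(y):=\mathbb E[f(\bar X)|\bar Y=y]$. For a distribution $Q\ll P$, put $g:=Q/P-1$. Then
$$D:=D(Q\|P)=\mathbb E\phi(g),\qquad D(Q_{\bar Y}\|P_{\bar Y})=\mathbb E\phi(Ag).$$
We write $g_{\mathcal E}$ for the function equal to $g$ on $\mathcal E$ and to zero elsewhere on $\mathbb Z^{d_X}$.

We need some properties of $\phi$. Inequality (10) is of the type used by Brézis and Lieb [12].

**Lemma 2.** *For $u,u'\ge-1$ and $v,v_1,\dots,v_N\ge0$,*
$$\tfrac13\min\{u^2,|u|\}\le\phi(|u|)\le\phi(u)\le u^2,\tag{8}$$
$$|\phi(v)-v\log^+v|\le v,\tag{9}$$
$$|\phi(u')-\phi(u)|\le\epsilon\phi(u)+C_\epsilon\phi(|u'-u|),\tag{10}$$
$$|\phi(u+v)-\phi(u)-\phi(v)|\le v+5\sqrt{v\phi(u)},\tag{11}$$
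$$0\le\phi\Big(\sum_i v_i\Big)-\sum_i\phi(v_i)\le(2+\log N)\sum_i v_i .\tag{12}$$
*In (10), $\epsilon>0$ is arbitrary and $C_\epsilon$ depends only on $\epsilon$.*

*Proof.* See Appendix B. ∎

Let $\imath(x;y):=\log\frac{P_{\bar Y|\bar X}(y|x)}{P_{\bar Y}(y)}$ be the information density.

**Lemma 3.** *For $x$ in the support of $P$,*
$$\ell_X(x)\le\log\frac1{P(x)}\le\ell_X(x)+O(\log L).\tag{13}$$
*There is a sequence $\epsilon_L\to0$ such that, for all $x\in\mathcal T$,*
$$\mathbb P\big[\,|\imath(x;\bar Y)-\ell_Y(x)|>\epsilon_L\ell_X(x)\ \big|\ \bar X=x\big]\le 2/L .\tag{14}$$

*Proof.* See Appendix C. ∎

### A. The Tail

The next lemma shows that the tail points contribute separately from one another and from the bulk.

**Lemma 4.** *Uniformly over $Q$,*
$$D(Q_{\bar Y}\|P_{\bar Y})=\mathbb E\phi(Ag_{\mathcal B})+\sum_{x\in\mathcal T}Q(x)\big(\ell_Y(x)+\log Q(x)\big)^++o(1)D .\tag{15}$$

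*Proof.* Let $c:=\min\{1-s,\frac1p-\frac12\}>0$. Split the tail into
$$\mathcal H:=\{x\in\mathcal T:Q(x)>e^{c\ell_X(x)}P(x)\},\qquad \mathcal L:=\mathcal T\setminus\mathcal H .$$

*Removing $\mathcal L$.* For $x\in\mathcal L$, (13) and (4) give $\log Q(x)\le-s\ell_X(x)\le-\ell_Y(x)$. These points therefore add nothing to the sum in (15).

Also, $|g(x)|\le e^{c\ell_X(x)}$ on $\mathcal L$, so (8) gives $g(x)^2\le3e^{c\ell_X(x)}\phi(g(x))$. By Fact 3,
$$\|A1_x\|_2^2\le P(x)^{2/p}\le P(x)e^{-2c\ell_X(x)} .$$
From (8) and the Cauchy–Schwarz inequality,
$$\mathbb E\phi(|Ag_{\mathcal L}|)\le N\sum_{x\in\mathcal L}g(x)^2\|A1_x\|_2^2\le3Ne^{-c\log^2L}D=o(1)D .$$
Since $\mathbb E\phi(Ag)\le D$ and $\epsilon$ in (10) is arbitrary,
$$\mathbb E\phi(Ag)=\mathbb E\phi(Ag_{\mathcal B}+Ag_{\mathcal H})+o(1)D .\tag{16}$$

*Separating the points of $\mathcal H$.* For every $x$,
$$P(x)\phi(g(x))\ge Q(x)\Big(\log\frac{Q(x)}{P(x)}-1\Big).\tag{17}$$
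As $\phi\ge0$, this yields
$$\sum_{x\in\mathcal H}Q(x)\ell_X(x)=O(D),\qquad Q(\mathcal H)=O(D/\log^2L).\tag{18}$$
For $x\in\mathcal H$, let $q_x:=Q(x)-P(x)=(1-o(1))Q(x)$ and
$$v_x(y):=g(x)\,A1_x(y)=q_xe^{\imath(x;y)} .$$
Then $v_x\ge0$ and $\mathbb Ev_x=q_x$. Apply (11), (12) and the Cauchy–Schwarz inequality, using (18) and $\mathbb E\phi(Ag_{\mathcal B})\le D$. The result is
$$\mathbb E\phi\Big(Ag_{\mathcal B}+\sum_{x\in\mathcal H}v_x\Big)=\mathbb E\phi(Ag_{\mathcal B})+\sum_{x\in\mathcal H}\mathbb E\phi(v_x)+O\Big(\frac D{\log L}\Big).\tag{19}$$

*Evaluating one point.* By (9),
$$\mathbb E\phi(v_x)=q_x\,\mathbb E\big[(\log q_x+\imath(x;\bar Y))^+\,\big|\,\bar X=x\big]+O(q_x).$$
For large $L$ we have $\imath(x;y)\le\log\frac1{P(x)}\le2\ell_X(x)$. Since $q_x\le1$, the integrand lies in $[0,2\ell_X(x)]$. Thus (14) gives
$$\mathbb E\phi(v_x)=Q(x)\big(\ell_Y(x)+\log Q(x)\big)^++o(1)Q(x)\ell_X(x).$$
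By (18), these errors sum to $o(1)D$. Combining this with (16) and (19) proves (15). ∎

### B. The Bulk

Let $(\tilde X,\tilde Y,\tilde Z)$ be Gaussian with the mean and covariance of $(\bar X,\bar Y,\bar Z)$. Let $[\,\cdot\,]$ denote rounding to the nearest lattice point, and put $\tilde Af(y):=\mathbb E[f([\tilde X])|\tilde Y=y]$. Define
$$\Phi_X(Q):=\mathbb E\phi(g_{\mathcal B}([\tilde X])),\qquad \Phi_Y(Q):=\mathbb E\phi(\tilde Ag_{\mathcal B}(\tilde Y)).$$
By Jensen's inequality, $\Phi_Y\le\Phi_X$.

**Lemma 5.** *Let $\delta:=L^{-1/3}$. Then $\Phi_X(Q)=(1+O(\delta))\,\mathbb E\phi(g_{\mathcal B})$. For each $\epsilon>0$ there is $C'_\epsilon$ such that, for all large $L$ and all $Q$,*
$$|\mathbb E\phi(Ag_{\mathcal B})-\Phi_Y(Q)|\le\epsilon\,\Phi_Y(Q)+C'_\epsilon\,\delta D .\tag{20}$$

*Proof.* By Pinsker's inequality, $|x-L\mathbb EX|=O(\sqrt L\log L)$ on $\mathcal B$. Define the window
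$$\mathcal W:=\{y\in\mathbb Z^{d_Y}:|y-L\mathbb EY|\le\sqrt L\log^2L\}.$$
On $\mathcal B\times\mathcal W$, the joint and marginal Gaussian densities vary by a factor $1+O(\delta)$ across each unit cell. By Fact 4, the joint and marginal probabilities of $(\bar X,\bar Y)$ and $([\tilde X],[\tilde Y])$ therefore agree there up to such a factor. This proves the first claim. It also gives, for $[y]\in\mathcal W$,
$$|Ag_{\mathcal B}([y])-\tilde Ag_{\mathcal B}(y)|\le C\delta\,\tilde A|g_{\mathcal B}|(y).$$

Convexity and (8) imply $\mathbb E\phi(C\delta\tilde A|g_{\mathcal B}|)\le C\delta\,\Phi_X(Q)$. Hence (10) yields
$$\mathbb E\Big[\big|\phi(Ag_{\mathcal B}([\tilde Y]))-\phi(\tilde Ag_{\mathcal B}(\tilde Y))\big|;\ [\tilde Y]\in\mathcal W\Big]\le\epsilon\,\Phi_Y(Q)+C_\epsilon O(\delta)D .$$
Replacing $[\tilde Y]$ by $\bar Y$ in the expectation of $\phi(Ag_{\mathcal B})$ over $\mathcal W$ costs $O(\delta)D$.

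It remains to treat outputs outside the window. For $x\in\mathcal B$, Gaussian tails give
$$\mathbb P\big[[\tilde Y]\in\mathcal W\,\big|\,[\tilde X]=x\big]=1-O(\delta).$$
By the comparison above, the same holds for $\bar Y$ given $\bar X=x$. Jensen's inequality now gives
$$\mathbb E[\phi(Ag_{\mathcal B});\bar Y\notin\mathcal W]\le\mathbb E[\phi(g_{\mathcal B}(\bar X));\bar Y\notin\mathcal W]=O(\delta)D,$$
and likewise for the Gaussian pair. ∎

## V. Gaussian Approximation and Proof of Theorem 1

Let $W=(U,V)$ be a finite-valued auxiliary for the sums, and let $Q_w:=P_{\bar X|W=w}$ and $g_w:=Q_w/P-1$. We *transfer* $W$ to the Gaussian source as follows. Generate $\tilde W=(\tilde U,\tilde V)$ from $P_{W|\bar X=[\tilde X]}$ if $[\tilde X]\in\mathcal B$, and from $P_W$ otherwise. Equivalently,
$$\mathbb P[\tilde W=w|\tilde X]=P_W(w)\big(1+g_{w,\mathcal B}([\tilde X])\big).$$
It follows that
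$$\mathbb E\Phi_S(Q_W)=I(\tilde W;\tilde S)+d_W,\qquad S\in\{X,Y,Z\},\tag{21}$$
where $d_W:=D(P_{\tilde W}\|P_W)$. The transfer of $U$ alone is $\tilde U$, so (21) also holds for $U$. The terms $d_W$ and $d_U$ do not depend on $S$, and they cancel in $\mathsf k$ and $\mathsf r$.

**Lemma 6.** *Uniformly over $W$, we have $\mathsf k(W)=\mathsf k(\tilde W)+o(1)$ and $\mathsf r(W)=\mathsf r(\tilde W)+o(1)$.*

*Proof.* Fact 4 gives $P_{\tilde W}\le3P_W$ for large $L$. So (21) implies
$$\mathbb E\Phi_Y(Q_W)\le I(\tilde X;\tilde Y)+\log3=O(1).$$
Moreover $\mathbb ED(Q_W\|P)=I(W;\bar X)\le\log N$. Averaging Lemma 5 over $W$ therefore leaves errors $o(1)$.

For the tail,
$$\sum_wP_W(w)\,\mathbb E\phi(g_{w,\mathcal T})=\sum_{x\in\mathcal T}P(x)D(P_{W|\bar X=x}\|P_W)\le\sum_{x\in\mathcal T}P(x)\log\frac1{P(x)}=o(1).$$
By (10) and Jensen's inequality, dropping $g_{w,\mathcal T}$ changes the average of $\mathbb E\phi(Ag_w)$ by at most $\epsilon O(1)+C_\epsilon o(1)$. Hence
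$$I(W;\bar S)=I(\tilde W;\tilde S)+d_W+o(1),\qquad S\in\{X,Y,Z\}.$$
The same holds for $U$. Taking differences proves the lemma. ∎

*Proof of Theorem 1.* Fact 1, Lemma 6 and the Lipschitz property of $R_{\mathsf G}$ give $R_L(r)\le R_{\mathsf G}(r)+o(1)$, uniformly in $r$.

For the other direction, fix $r,\epsilon>0$ and set $\xi:=(\tilde X-L\mathbb EX)/\sqrt L$. By Fact 1, some noisy linear function $V$ of $\xi$ has $\mathsf r(V)<r$ and $\mathsf k(V)>R_{\mathsf G}(r)-\epsilon$. A sufficiently fine finite quantization of $V$ keeps both inequalities, and its kernel $\kappa(v|\xi)$ is continuous in $\xi$.

Apply the kernel $\kappa(v\,|\,(x-L\mathbb EX)/\sqrt L)$ to $\bar X$. For fixed $\xi$, the point $[L\mathbb EX+\sqrt L\xi]$ lies in $\mathcal B$ for all large $L$. So the transferred kernel converges pointwise to $\kappa$. Since the auxiliary is finite-valued, its mutual informations converge by bounded convergence. Lemma 6 then gives $\liminf_LR_L(r)\ge R_{\mathsf G}(r)-\epsilon$.

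Each $R_L$ is nonnegative and nondecreasing, while $R_{\mathsf G}$ is continuous, bounded and nondecreasing with $R_{\mathsf G}(0)=0$. Checking finitely many values of $r$ therefore makes the lower bound uniform. ∎

## VI. Proof of Theorem 2

### A. Achievability

For any fixed $r>0$, concavity and Theorem 1 give
$$\liminf_L\frac{R_L(r_L)}{r_L}\ge\frac{R_{\mathsf G}(r)}r .$$
Letting $r\downarrow0$ proves the lower bound for $a=0$.

Suppose $a>0$, and fix $m$ with $0<J_X(m)<a$. Approximating $Q_m$ by types gives points $x_L$ in the support of $P$ with $x_L/L\to m$. By (13),
$$\pi_L:=P(x_L)=e^{-L(J_X(m)+o(1))}.$$
Take $U$ constant and $V:=1\{\bar X=x_L\}$.

The value $V=0$ contributes $O(\pi_L)$ to each mutual information. For $V=1$, apply Lemma 4 to the point mass at $x_L$, whose bulk term is at most one. We obtain
$$I(V;\bar S)=\pi_LL\,(J_S(m)+o(1)),\qquad S\in\{X,Y,Z\}.$$
Since $J_X(m)<a$, we have $\mathsf r(V)\ge r_L$ for large $L$. Concavity gives
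$$\frac{R_L(r_L)}{r_L}\ge\frac{\mathsf k(V)^+}{\mathsf r(V)}\to F(m).$$
Taking the supremum over $m$ and using Lemma 1 gives the lower bound $\gamma(a)$. The case $a=\infty$ also gives $\liminf_L\eta_L\ge\gamma(\infty)$.

### B. Converse

We show that, uniformly over $0<r\le1$,
$$\frac{R_L(r)}r\le\gamma\Big(\frac tL\Big)+o(1),\qquad t:=\log\frac{NL^2}r .\tag{22}$$
By Lemma 1, this implies the upper bound in (6). Letting $r\downarrow0$ at fixed $L$ also gives $\eta_L\le\gamma(\infty)+o(1)$.

Let $W=(U,V)$ be finite-valued with $\mathsf r(W)\le r$. Fact 3 gives
$$I(U;\bar X)\le I(W;\bar X)\le\frac r{1-s}.\tag{23}$$
Below, $\ell_S$ means $\ell_S(\bar X)$, and $\mathcal T$ also denotes the event $\bar X\in\mathcal T$. Define the random variables
$$\alpha:=\log\frac1{P_{\bar X|W}(\bar X|W)},\qquad \alpha':=\log\frac1{P_{\bar X|U}(\bar X|U)} .$$
From (13), (17) and (23),
$$\mathbb P[\mathcal T,\alpha<s\ell_X]+\mathbb P[\mathcal T,\alpha'<s\ell_X]=O(r/\log^2L).\tag{24}$$

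Since $\Phi_Y\le\Phi_X\le2D$ for large $L$, the error in (20) is $o(1)D$. Average Lemmas 4 and 5 over $W$, and use (21) and (23):
$$I(W;\bar Y)=I(\tilde W;\tilde Y)+d_W+\mathbb E[(\ell_Y-\alpha)^+;\mathcal T]+o(1)r .\tag{25}$$
The same identity holds with $Z$ in place of $Y$, and with $(U,\alpha')$ in place of $(W,\alpha)$. With
$$h(u):=(\ell_Y-u)^+-(\ell_Z-u)^+,$$
these four identities give
$$\mathsf k(W)=\mathsf k(\tilde W)+\mathbb E[h(\alpha)-h(\alpha');\mathcal T]+o(1)r .\tag{26}$$

*The communication rate.* In the expansion $I(W;\bar X)=\sum_{w,x}P_W(w)P(x)\phi(g_w(x))$, every term is nonnegative. Keep the bulk terms, and those tail terms for which $\alpha<\ell_Y$. Lemma 5, (13) and (17) yield
$$I(W;\bar X)\ge I(\tilde W;\tilde X)+d_W+\mathbb E[\ell_X-\alpha-1;\ \mathcal T,\alpha<\ell_Y]-o(1)r .$$
Subtract (25), and absorb the term $-1$ using (4) and (24):
$$r\ge\mathsf r(\tilde W)+r_{\mathcal T}-o(1)r,\qquad r_{\mathcal T}:=\mathbb E[\ell_X-\ell_Y;\ \mathcal T,\alpha<\ell_Y].\tag{27}$$

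We now bound the expectation in (26), according to which party has the larger exponent.

*Points with $\ell_Y\le\ell_Z$.* Here $h$ is nondecreasing and 1-Lipschitz, and it vanishes on $[\ell_Z,\infty)$. Therefore
$$h(\alpha)-h(\alpha')\le(\alpha-\alpha')^+\,1\{\alpha'<\ell_Z\}\le e^{\alpha-\alpha'}\,1\{\alpha'<s\ell_X\}.$$
By Bayes' rule,
$$e^{\alpha-\alpha'}=\frac{P_{V|U}(V|U)}{P_{V|U\bar X}(V|U,\bar X)},$$
whose conditional mean given $(U,\bar X)$ is at most one. By (24), these points contribute at most $o(1)r$.

*Points with $\ell_Y>\ell_Z$.* Here $h\ge0$, so
$$h(\alpha)-h(\alpha')\le(\ell_Y-\ell_Z)\,1\{\alpha<\ell_Y\}.$$
By (13), $\mathbb P[\ell_X>t]\le Ne^{-t}=r/L^2$. Points with $\ell_X>t$ thus contribute $O(r/L)$. At the remaining points, definition (5) gives
$$\ell_Y-\ell_Z\le\gamma(t/L)\,(\ell_X-\ell_Y),$$
so they contribute at most $\gamma(t/L)\,r_{\mathcal T}$.

Finally, Facts 1 and 2 give $\mathsf k(\tilde W)\le\eta_{\mathsf G}\,\mathsf r(\tilde W)\le\gamma(t/L)\,\mathsf r(\tilde W)$. Substituting these bounds into (26) and using (27),
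$$\mathsf k(W)\le\gamma(t/L)\big(\mathsf r(\tilde W)+r_{\mathcal T}\big)+o(1)r\le\big(\gamma(t/L)+o(1)\big)r .$$
Maximizing over $W$ proves (22). ∎

## VII. Discussion

Theorems 1 and 2 show that the order of limits matters. Letting $L\to\infty$ before $r\to0$ gives the Gaussian key per bit, and the opposite order gives (2). Any excess over the Gaussian value is available only at communication rates exponentially small in $L$. So for these sources, $\eta_Z$ can greatly overstate the efficiency at rates that are only polynomially small.

Assumption (A2) cannot simply be dropped. Let $X=B+2B'$ and $Y=B+2B''$ for independent fair bits $B,B',B''$, with no eavesdropper. The sums share their parity, so $R_L(0)\ge\log2$ for every $L$, whereas $R_{\mathsf G}(0)=0$.

We have not treated summands with densities or unbounded support. The proof uses the polynomial number of values of a sum, and Lemma 3 uses the method of types. It is also open whether a formula like (2) holds for the key per bit of interactive communication studied in [15].

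## Appendix A: Proof of Lemma 1

Each $\Lambda_S^*$ is finite, convex and lower semicontinuous on a polytope, and hence continuous there. Uniqueness of the minimizer then makes $m\mapsto Q_m$ continuous, so each $J_S$ is continuous. By (4), $F$ is continuous away from $\mathbb EX$ and is at most $s/(1-s)$.

Let $u:=\Sigma_X^{-1/2}(m-\mathbb EX)$. Expanding the exponential tilt near $u=0$ gives
$$2J_X=|u|^2+O(|u|^3),\quad 2J_Y=u^\top\mathbf Gu+O(|u|^3),\quad 2J_Z=u^\top\mathbf Hu+O(|u|^3).$$
Therefore
$$\lim_{a\downarrow0}\gamma(a)=\max_{u\ne0}\frac{[u^\top(\mathbf G-\mathbf H)u]^+}{u^\top(\mathbf I-\mathbf G)u}=\eta_{\mathsf G}.$$

Monotonicity is clear. Moving $m$ toward $\mathbb EX$ strictly decreases $J_X$, by convexity, which gives left continuity at $a>0$. Right continuity follows from compactness of the sets $\{a\le J_X\le a'\}$. Finally, $\gamma$ is constant beyond $\max J_X$. ∎

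## Appendix B: Proof of Lemma 2

We have $\phi(0)=\phi'(0)=0$, and $\phi''(u)=1/(1+u)$ is decreasing. Hence $\phi(u)/u^2$ is decreasing. Together with $\phi(-1)=1$, $\phi(1)>1/3$ and convexity, this proves (8).

For (9), write $\phi(v)/v=(1+1/v)\log(1+v)-1$. This lies between $(\log v-1)^+$ and $\log(1+v)$.

For (10), note that $\phi$ is continuous and positive away from zero, with $\phi(u)\sim u^2/2$ at zero and $\phi(u)\sim u\log u$ at infinity. So there is $\tau>0$ such that $|u'-u|\le\tau|u|$ implies $|\phi(u')-\phi(u)|\le\epsilon\phi(u)$. In the remaining case, $|u|,|u'|\le b|u'-u|$ with $b:=1+1/\tau$. Now $\phi(w)\le3\phi(|w|)$ for $w\ge-1$, and $\phi(bw)\le b^2\phi(w)$ for $w\ge0$. So $C_\epsilon=3b^2$ suffices.

For (11), use
$$\phi(u+v)-\phi(u)-\phi(v)=\int_0^v\log\frac{1+u+t}{1+t}\,dt .$$
If $|u|\le1/2$, the integrand has absolute value at most one. Otherwise its absolute value is at most $\log(1+|u|/t)\le\sqrt{|u|/t}$. The integral is then at most $2\sqrt{|u|v}$ in absolute value, and $|u|\le6\phi(u)$ by (8).

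The lower bound in (12) is superadditivity of a convex function vanishing at zero. For the upper bound, convexity gives $\phi(\sum_iv_i)\le\frac1N\sum_i\phi(Nv_i)$, and (9) gives $\frac1N\phi(Nv_i)\le\phi(v_i)+(2+\log N)v_i$. ∎

## Appendix C: Proof of Lemma 3

The first inequality in (13) is the Chernoff bound. For the second, we use the rounding argument behind proximity theorems in integer programming [14].

Let $m=x/L$, and let $\mathbf n_0$ be the vector of letter counts of some sequence with sum $x$. The vector $LQ_m-\mathbf n_0$ lies in the kernel of the fixed integer matrix that records length and sum. The intersection of this kernel with each closed orthant is a cone generated by finitely many integer vectors. So we may write $LQ_m-\mathbf n_0=\sum_jt_j\mathbf z_j$, where $t_j\ge0$ and the $\mathbf z_j$ are the generators for one orthant.

The integer vector $\mathbf n:=\mathbf n_0+\sum_j\lfloor t_j\rfloor\mathbf z_j$ lies coordinatewise between $\mathbf n_0$ and $LQ_m$. It is thus a valid count vector with sum $x$, at distance $O(1)$ from $LQ_m$. Consequently
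$$LD(\mathbf n/L\,\|\,P_X)=\ell_X(x)+O(\log L).$$
The usual lower bound on the probability of a type class completes the proof of (13). The same argument applies to $\bar Y$.

Now let $x\in\mathcal T$, and let $T$ be a joint type of $(X^L,Y^L)$ whose $X$-mean is $m$. Csiszár's Pythagorean inequality [13] and the chain rule give
$$D(T\|P_{XY})\ge J_X(m)+D(T\|Q_mP_{Y|X}).$$
With (13), this bounds the conditional probability of $T$ given $\bar X=x$ by $L^{O(1)}e^{-LD(T\|Q_mP_{Y|X})}$. A union bound and Pinsker's inequality then show that, with conditional probability at least $1-1/L$,
$$|\bar Y/L-\mathbb E_mY|\le C\sqrt{(\log L)/L}.\tag{28}$$

On this event we claim that
$$\Lambda_Y^*(\bar Y/L)=J_Y(m)+o(1)J_X(m).\tag{29}$$
Fix a small constant $j_0>0$. If $J_X(m)\ge j_0$, then (29) follows from the uniform continuity of $\Lambda_Y^*$.

If $(\log^2L)/L\le J_X(m)<j_0$, both points in (28) lie within $O(\sqrt{J_X(m)})$ of $\mathbb EY$. Near $\mathbb EY$ we have $|\nabla\Lambda_Y^*(y)|=O(|y-\mathbb EY|)$. The error in (29) is therefore
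$$O\Big(\sqrt{J_X(m)(\log L)/L}\Big)=O\Big(J_X(m)/\sqrt{\log L}\Big).$$

Finally, $\bar Y$ takes at most $N$ values. So $\frac1{NL}\le P_{\bar Y|\bar X}(\bar Y|x)\le1$ with conditional probability at least $1-1/L$. When this and (28) both hold, (13) for $\bar Y$ and (29) give
$$\imath(x;\bar Y)=L\Lambda_Y^*(\bar Y/L)+O(\log L)=\ell_Y(x)+o(1)\ell_X(x).$$
This proves (14). ∎
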